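\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dm}{D_{\rm mean}}
\newcommand{\HH}{\mathcal{H}^1}

\begin{document}
\title[Bending and torsional rigidities of convex rods]{Sharp bounds for the
product of the bending and torsional rigidities of convex rods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how flexible a rod with convex cross-section can be in bending and
in torsion at the same time. The product of the mean bending rigidity and the
torsional rigidity is at least $1/90$ times the fourth power of the area, with
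equality only for the equilateral triangle. Together with a classical upper
bound, this shows that the exact range of the constant $40$ in Saint-Venant's
approximate torsion formula is $(27,45]$. The proof reduces the problem, by
means of inner parallel sets, to a weighted isoperimetric inequality for convex
curves. We then apply the result to rods made of a convex stiff core in a soft
matrix.
\end{abstract}
\maketitle

\section{Introduction}

Many rods, both engineered and grown, have to yield easily to bending and to
twisting while containing a prescribed amount of load-bearing material. The two
requirements compete. Among cross-sections of given area, the disc has the least
mean bending rigidity and the greatest torsional rigidity. Flattening it makes
the rod easier to twist and, on average, harder to bend.

The two rigidities are coefficients of the rod theory derived from nonlinear
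elasticity by Mora and M\"uller \cite{MM} and, for non-homogeneous materials, by
Neukamm \cite{Neu}. Dondl, Maione and Wolff-Vorbeck \cite{DMW} used this theory
to distribute a stiff and a soft material in a cross-section. After
normalization of the elastic moduli, they minimize
\begin{equation}\label{eq:J}
 \sigma_1\Dm(u)+\sigma_2RM(u)+\sigma_3D_T(u)+\gamma\operatorname{Per}(\{u=1\})
\end{equation}
for a given area of the stiff phase $\{u=1\}$. Here $u$ is the relative
stiffness, $D_T$ is the torsional rigidity, and $D_{\rm max/min}=\Dm\pm RM$ are
the principal bending rigidities. For $\sigma_1,\sigma_3>0$ and $\sigma_2=0$,
their computations produce a stiff phase with deep grooves, which they compare
with the wood of an old liana.

This leads us to ask how much flexibility can be had \emph{without} grooves.
With grooves there is no limit: many deep and narrow radial cuts make the
torsional rigidity of a homogeneous disc arbitrarily small, and hardly change
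its area or its bending rigidity. For every homogeneous convex cross-section
$S$, in contrast, we prove that
\begin{equation}\label{eq:main}
 \frac{|S|^4}{90}\le \Dm(S)\,D_T(S)<\frac{|S|^4}{54}.
\end{equation}
Both constants are optimal, and the lower bound is attained only by equilateral
triangles.

The product in \eqref{eq:main} has a long history. In 1879 Saint-Venant
\cite{SV} proposed the approximation
\[
 D_T\approx\frac{|S|^4}{40\,I},
\]
where $I=2\Dm$ is the polar moment of inertia. The formula is exact for ellipses
if $40$ is replaced by $4\pi^2$. P\'olya and Szeg\H{o} \cite{PS} tabulated the
quotient $D_TI/|S|^4$ for the explicitly solvable shapes, the equilateral
triangle among them, and showed that it stays between positive constants on
convex sets. The upper bound in \eqref{eq:main} is an immediate consequence of
two known results, Nicolai's inequality \cite{Nic} and an extremal property of
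triangles \cite{CCG}. Our contribution is the sharp lower bound, which to our
knowledge has not been proved before.

The usual lower bounds for $D_T$ on convex sets come from stress functions that
depend only on the distance to the boundary, see \cite{CFG}. They include
P\'olya's inequality $D_T\ge\frac43|S|^3/\operatorname{Per}(S)^2$ \cite{Pol} and
the recent inequality $D_T\ge3\int_S\operatorname{dist}(x,\partial S)^2\dd x$ of
Perelmuter \cite{Per}. On the equilateral triangle such functions recover at
most $5/6$ of the rigidity, so they cannot give a constant larger than $1/108$
in \eqref{eq:main}. There is also little room for error far from the triangle:
the square exceeds the lower bound by less than $6\%$, and every ellipse by less
than $14\%$. For the related problem in which $D_T$ is replaced by the
perimeter, see \cite{GHL}.

We proceed in the following order. In Section~\ref{sec:model} we show that an
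optimal convex cross-section exists, and compare it with its inner parallel
sets. This eliminates the stress function and gives a lower bound for a weighted
perimeter. In Section~\ref{sec:geo} we prove the opposite bound,
Theorem~\ref{thm:geo}, by replacing the boundary with a family of straight
segments. Part of this argument uses fifteen minima of explicit functions of one
variable, listed in Table~\ref{tab:values}. In Section~\ref{sec:opt} we deduce
\eqref{eq:main} in Theorem~\ref{thm:main}. We then obtain a sharp reverse
Saint-Venant inequality and return to the two-material functional \eqref{eq:J}.

\section*{Notation}

\begin{itemize}
\item Points of the cross-section are written $x=(x_2,x_3)$, and $B_r$ is the
open disc of radius $r$ centred at the origin.
\item A \emph{convex cross-section} is a non-empty, bounded, open, convex set
$S\subset\mathbb R^2$. Such sets converge in the Hausdorff distance.
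\item $|S|$ is the area, $\HH$ is arc length, and $t_+=\max\{t,0\}$.
\end{itemize}

\section{The rigidities of a convex cross-section}\label{sec:model}

\subsection{Variational formulation}

For a relative stiffness $u:S\to[c,1]$ with $c>0$, the rigidities of
\cite[Section 2]{DMW} can be written as
\begin{equation}\label{eq:def}
\begin{aligned}
 \Dm(u)&=\frac12\min_{y\in\mathbb R^2}\int_Su\,|x-y|^2\dd x,\\
 D_T(u)&=\min_{f\in W^{1,2}(S)}\int_Su\,|\nabla f+(x_3,-x_2)|^2\dd x.
\end{aligned}
\end{equation}
For $u\equiv1$ we write $\Dm(S)$ and $D_T(S)$. In this case $D_{\max}$ and
$D_{\min}$ are the principal moments of inertia about the centroid, and
Prandtl's dual formulation reads
\begin{equation}\label{eq:prandtl}
 D_T(S)=\max_{\phi\in W^{1,2}_0(S)}\int_S\big(4\phi-|\nabla\phi|^2\big)\dd x
 =2\int_S\Phi\dd x,
\end{equation}
where the maximizer $\Phi$ solves $-\Delta\Phi=2$. Thus $D_T$ is monotone under
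inclusion and homogeneous of degree four. It is therefore continuous on convex
cross-sections, and so is the similarity invariant
\[
 F(S)\coloneqq\frac{2\Dm(S)D_T(S)}{|S|^4}.
\]

An equilateral triangle inscribed in $B_2$ has, in suitable axes, the stress
function $\Phi=\frac16(1-x_2)((x_2+2)^2-3x_3^2)$. For this triangle
\begin{equation}\label{eq:triangle}
 |S|=2\Dm=3\sqrt3,\qquad D_T=\frac{9\sqrt3}5,\qquad F=\frac1{45}.
\end{equation}

\subsection{Thin cross-sections and existence of minimizers}

\begin{lemma}\label{lem:exist}
The functional $F$ attains its minimum among convex cross-sections. Its supremum
is at least $1/27$.
\end{lemma}

\begin{proof}
Let $(S_n)_n$ be a minimizing sequence. By John's theorem, after rigid motions,
$S_n=\operatorname{diag}(a_n,b_n)K_n$ with $B_1\subset K_n\subset B_2$ and
$a_n\ge b_n>0$. Along a subsequence, $K_n\to K$ and $b_n/a_n$ converges. If this
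limit is positive, a minimizer exists by continuity.

Suppose that $b_n/a_n\to0$. Let $H(x_2)$ be the length of the vertical chord of
$K$ over $x_2$. Testing \eqref{eq:prandtl} with $b_n^2\phi(x_2/a_n,x_3/b_n)$,
where $\phi$ is Lipschitz and compactly supported in $K$, gives
\[
 \liminf_n\frac{D_T(S_n)}{a_nb_n^3}
 \ge\sup_\phi\int_K\big(4\phi-(\partial_{x_3}\phi)^2\big)\dd x=\frac13\int H^3.
\]
The supremum is approached by truncating the product of the distances to the two
ends of the chord and cutting it off in $x_2$. Move the origin to the centroid
of $K$ and put $M_i=\int x_2^iH$. Then
\begin{equation}\label{eq:thin}
 \liminf_nF(S_n)\ge\frac{M_2}{3M_0^4}\int H^3 .
\end{equation}
We integrate the inequality $\frac13H^3\ge k^2H-\frac23k^3$ with
\[
 k=\lambda\Big(\frac{4M_2}{M_0}-x_2^2\Big)_+^{1/2},\qquad
 \lambda=\frac{M_0^2}{2\pi M_2}.
\]
This gives $\frac13\int H^3\ge3\lambda^2M_2-4\pi\lambda^3M_2^2/M_0^2
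=M_0^4/(4\pi^2M_2)$. Hence $\inf F\ge1/(4\pi^2)>1/45$, which contradicts
\eqref{eq:triangle}.

The derivation of \eqref{eq:thin} did not use minimality. If $K$ is a triangle
with a vertical side, its right-hand side equals $1/27$.
\end{proof}

\subsection{Optimality conditions}

Let $\mathcal K$ be the class of convex cross-sections with
\[
 0\in S\subset B_2,\qquad\int_S|x|^2\dd x=|S|.
\]
We set $w(r)=4-r^2$ and $g=3w+\frac54w^2$, regard these also as radial functions
of $x$, and define
\[
 \mathcal G(S)\coloneqq\frac12\int_{\partial S}g\dd\HH,\qquad
 \Pi(A)\coloneqq45\sqrt3-\frac{A^2}{\sqrt3}.
\]

\begin{lemma}\label{lem:opt}
Let $S$ minimize $F$, translated and dilated so that its centroid is the origin
and $2\Dm(S)=|S|$. Then $S\in\mathcal K$ and $\mathcal G(S)\ge\Pi(|S|)$.
\end{lemma}

\begin{proof}
Write $A=|S|$ and $t=D_T(S)/A$, so that $t=F(S)A^2\le A^2/45$. Let $S'\subset S$
be convex, with $\eta=|S\setminus S'|$ small. Taking $y=0$ in \eqref{eq:def}, we
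find
\[
 \log\frac{\Dm(S')}{|S'|^4}-\log\frac{\Dm(S)}{A^4}
 \le\frac1A\int_{S\setminus S'}w\dd x+O(\eta^2).
\]
By minimality of $S$ and monotonicity of $D_T$,
\begin{equation}\label{eq:remove}
 0\le D_T(S)-D_T(S')\le t\int_{S\setminus S'}w\dd x+O(\eta^2).
\end{equation}
If $r_0=\sup_S|x|>2$, this fails for $S'=S\cap B_r$ as $r\uparrow r_0$.
Therefore $S\in\mathcal K$.

Now let $d=\operatorname{dist}(\cdot,\partial S)$ and
$S_\epsilon=\{x\in S:d(x)>\epsilon\}$. By the coarea formula and convexity,
$\int_{S\setminus S_\epsilon}f\dd x=\epsilon\int_{\partial S}f\dd\HH+o(\epsilon)$
for every continuous $f$. Let $\Phi_\epsilon$ be the stress function of
$S_\epsilon$, extended by zero. We test \eqref{eq:prandtl} with
\[
 \phi=\Phi_\epsilon+\lambda\min\{d,\epsilon\}\,w,\qquad\lambda>0.
\]
In $S\setminus S_\epsilon$ we have $|\nabla\phi|^2=\lambda^2w^2+O(\epsilon)$.
Moreover $\int_Sw\dd x=3A$ and, since $-\Delta w=4$,
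\[
 \int_{S_\epsilon}\nabla\Phi_\epsilon\cdot\nabla w\dd x=2D_T(S_\epsilon)=2tA+o(1).
\]
It follows that
\[
 D_T(S)-D_T(S_\epsilon)\ge
 \epsilon\Big(4\lambda A(3-t)-\lambda^2\int_{\partial S}w^2\dd\HH\Big)+o(\epsilon).
\]
Comparison with \eqref{eq:remove} gives
$\int_{\partial S}(tw+\lambda^2w^2)\dd\HH\ge4\lambda A(3-t)$. With
$\lambda^2=5t/12$ this becomes
\[
 \mathcal G(S)\ge\sqrt{15}\,A\,\frac{3-t}{\sqrt t}.
\]
The right-hand side decreases in $t$ and equals $\Pi(A)$ at $t=A^2/45$.
\end{proof}

\section{A weighted isoperimetric inequality}\label{sec:geo}

In this section we prove that $\mathcal G(S)\le\Pi(|S|)$ on all of $\mathcal K$.
Maximizing a length under a convexity constraint is known to favour straight
sides, see Lamboley and Novruzi \cite{LN}. We use a direct comparison with
segments, in which the local minima and maxima of $|x|$ on $\partial S$ are
paired by the elder rule of persistent homology \cite{EH}.

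\subsection{Reduction to straight sides}

For $0\le R\le2$ and $0\le\psi\le\pi/2$ we always write
\[
 h=R\cos\psi,\qquad s=R\sin\psi .
\]
To the segment from $(h,0)$ to $(h,s)$ we attach the integrals of $w\dd\theta$,
$\frac12wr^2\dd\theta$ and $g\dd\HH$ along it, where $(r,\theta)$ are polar
coordinates. They are
\begin{gather*}
 X=4\psi-hs,\qquad Z=\tfrac12hs\big(4-h^2-\tfrac13s^2\big),\\
 G=32s-13s\big(h^2+\tfrac13s^2\big)
   +\tfrac54s\big(h^4+\tfrac23h^2s^2+\tfrac15s^4\big).
\end{gather*}
Given two multipliers $p,q$, we define
\[
 V(R,\psi)\coloneqq pX+qZ-G,\qquad k(r)\coloneqq w(r)\big(p+\tfrac q2r^2\big).
\]
Note that $V(r,0)=0$ and $\partial_\psi V(r,0)=k(r)-rg(r)$.

Let $S\in\mathcal K$, and let $\varrho:[0,2\pi]\to(0,2]$ be its radial function,
which is Lipschitz. Rotate $S$ so that $\varrho(0)=\max\varrho$. For each level
$r<\max\varrho$, mark in each component of $\{\varrho<r\}$ the first point at
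which $\varrho$ attains its minimum over that component. A point $\theta$ marked
at level $r$ is marked at every level in $(\varrho(\theta),r]$, and hence at a
rational level. So at most countably many points $\theta_j$ are ever marked. The
levels at which $\theta_j$ is marked form an interval with endpoints
$h_j=\varrho(\theta_j)<R_j\le2$.

\begin{definition}
The \emph{sides} of $S$ are the pairs $(R_j,\psi_j)$, where
$\psi_j=\arccos(h_j/R_j)$.
\end{definition}

For example, a centred regular $N$-gon has $N$ sides, each with $\psi_j=\pi/N$.

\begin{lemma}\label{lem:red}
Let $S\in\mathcal K$ and $A=|S|$. Then $\sum_j\psi_j\le\pi$. If $V\ge0$ on
$[0,2]\times[0,\pi/6]$, then
\begin{equation}\label{eq:red}
 \mathcal G(S)\le4\pi p-(p-q)A-\sum_jV(R_j,\psi_j).
\end{equation}
\end{lemma}

\begin{proof}
Let $\vartheta=\arctan(|\varrho'|/\varrho)$ be the angle between the radius and
the normal. For almost every $r$, the set $\{\varrho=r\}$ is finite, and
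$\varrho'$ exists and is non-zero on it. This set then consists of the endpoints
of the components of $\{\varrho<r\}$, two for each $j$ with $h_j<r<R_j$. At the
two endpoints belonging to $j$ we claim that
\begin{equation}\label{eq:angle}
 \vartheta\le\vartheta_j(r)\coloneqq\arccos(h_j/r).
\end{equation}
Indeed, let $x\in\partial S$ be such an endpoint, and let $y$ be the point of
the tangent at $x$ that is closest to the origin. By convexity, the radial
function of the tangent bounds $\varrho$ from above. Hence $\varrho<r$ in all
directions between $x$ and $y$, and the direction of $y$ belongs to the
component in question. This gives $h_j\le|y|=r\cos\vartheta$, as claimed.

The area formula and \eqref{eq:angle} yield
\[
 2\pi\ge\int_0^2\sum_{\{\varrho=r\}}\frac{\cot\vartheta}r\dd r
 \ge2\sum_j\int_{h_j}^{R_j}\frac{\cot\vartheta_j(r)}r\dd r=2\sum_j\psi_j.
\]

Since $\int\varrho^2\dd\theta=2A$ and $\int\varrho^4\dd\theta=4A$, we have
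$\frac12\int k(\varrho)\dd\theta=4\pi p-(p-q)A$. Also
$\mathrm d\HH=\varrho\dd\theta/\cos\vartheta$. The area formula now gives
\begin{equation}\label{eq:area}
\begin{split}
 2\big(4\pi p-(p-q)A-\mathcal G(S)\big)
 ={}&\int_{\{\varrho'=0\}}\big(k(\varrho)-\varrho g(\varrho)\big)\dd\theta\\
 &+\int_0^2\sum_{\{\varrho=r\}}L(r,\vartheta)\dd r,
\end{split}
\end{equation}
where
\[
 L(r,\vartheta)=\frac{k(r)\cos\vartheta-rg(r)}{r\sin\vartheta},\qquad
 \partial_\vartheta L=\frac{rg(r)\cos\vartheta-k(r)}{r\sin^2\vartheta}.
\]
The hypothesis implies $k\ge rg$. So the first integral in \eqref{eq:area} is
non-negative, and $L$ is strictly decreasing in $\vartheta$ for $0<r<2$. We
conclude by \eqref{eq:angle} and the identity
\[
 \int_{h_j}^{R_j}L(r,\vartheta_j(r))\dd r=V(R_j,\psi_j).
\]
Sums and integrals may be interchanged because $L\ge-\max g$ and
$\sum_j(R_j-h_j)<\infty$.
\end{proof}

\subsection{The energy of a single side}

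We call the multipliers $(p,q)$ \emph{admissible} if
\[
 p\le8,\qquad3p+q\le26,\qquad0\le2q<3p.
\]
For such multipliers the polynomial
\[
 \chi(h)\coloneqq5h^3+2qh^2-29h+3p-2q
\]
is strictly convex on $[0,2]$, with $\chi(0)>0$ and $\chi(1)=3p-24\le0$. If
$p=8$, then $\chi'(1)<0$. Hence $\chi$ has exactly one zero $h_*$ in $(0,1]$, and
this is its only zero in $[0,2]$ with $\chi'\le0$. We put
$\psi_*=\arccos(h_*/2)\in[\pi/3,\pi/2)$.

The next lemma reduces every estimate of $V$ to a problem in one variable.

\begin{lemma}\label{lem:min}
Let $(p,q)$ be admissible and $0\le\alpha<\beta\le\pi/2$. Every minimum point of
$V$ on $[0,2]\times[\alpha,\beta]$ either equals $(2,\psi_*)$, or has
$\psi=\alpha$, or has $\psi=\beta<\pi/2$.
\end{lemma}

\begin{proof}
Write $w=4-R^2$ and $M=3w+4s^2$. The derivatives of $V$ at fixed $h$ and at
fixed $R$ are, respectively,
\begin{align*}
 \partial_sV&=\frac w{R^2}\Big[h\big(p+\tfrac q2R^2\big)
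   -R^2\big(3+\tfrac54w\big)\Big],\\
 \partial_\psi V&=(w+2s^2)\Big[p+\tfrac q2R^2-h\big(3+\tfrac54w\big)\Big]
   -\tfrac13s^2M\big(q+\tfrac52h\big).
\end{align*}
In particular,
\begin{equation}\label{eq:chord}
 \partial_\psi V(2,\psi)=\tfrac23s^2\chi(h).
\end{equation}
So $\psi_*$ is the only possible local minimum point of $V(2,\cdot)$ in
$(0,\pi/2]$. Moreover $\partial_RV(0,\psi)=-32\sin\psi$, and
$V(R,\pi/2)=2\pi p-G$ is strictly decreasing in $R$. It remains to exclude a
local minimum with $h,s,w>0$.

At such a point put $t=s^2-\frac95$ and $t'=t(1+w/M)$. Solving the linear
equations $\partial_sV=\partial_\psi V=0$ for $p$ and $q$ gives
\begin{equation}\label{eq:pq}
 qh=\tfrac{15}4w+\tfrac52t'-1,\qquad
 ph=(4-w)\big(\tfrac72-\tfrac58w-\tfrac54t'\big).
\end{equation}
We differentiate $\partial_\psi V$ once more, using $\partial_\psi h=-s$ and
$\partial_\psi s=h$, and insert \eqref{eq:pq}. The result is
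\[
 \partial_\psi^2V=s\Big[\frac{5t}{3M}\big(3w^2+6ws^2+8s^4\big)-\frac54w^2\Big].
\]
Hence $t>0$. Since $q\ge0$ and $t'\le\frac43t$, we get $w+t\ge\frac4{15}$ from
\eqref{eq:pq}. This implies $(4-w)/M\le\frac12$.

Set $z=h-1$ and $y=h^2-1=2z+z^2=\frac65-w-t$. Then \eqref{eq:pq} gives
\begin{align*}
 (p-8)h&=y+4z^2-w+\tfrac58w^2+\tfrac54tw\Big(1-\frac{4-w}M\Big)\\
       &\ge z(2+5z)-\tfrac18w(2+5y),\\
 (q-2)h&\ge\tfrac54w-\tfrac72y+z^2 .
\end{align*}
The conditions $p\le8$ and $3p+q\le26$ therefore imply
\begin{gather}
 8z(2+5z)\le w(2+5y),\label{eq:c1}\\
 13z^2-\tfrac12y+\tfrac18w(4-15y)\le0.\label{eq:c2}
\end{gather}
By \eqref{eq:c2}, $y>0$ and so $z>0$. The right-hand side of \eqref{eq:c1} is at
most $(\frac65-y)(2+5y)\le3.2$, whence $z<0.15$ and $y<2.15z$. Using
\eqref{eq:c1} again, we obtain
\[
 6z\le w\le1.2-2z.
\]
The left-hand side of \eqref{eq:c2} is at least $12.5z^2-z+w(0.5-4.1z)$. This
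expression is affine in $w$, and at the two ends of the above range it equals
\[
 z(2-12.1z)\qquad\text{and}\qquad0.6-6.92z+20.7z^2.
\]
The first is positive for $0<z<0.15$. The second is positive because its
discriminant is negative. This contradicts \eqref{eq:c2}.
\end{proof}

\subsection{Estimates in one variable}

The restrictions of $V$ that we need are
\begin{align*}
 V(R,\tfrac\pi6)&=\tfrac{2\pi}3p-32s+\sqrt3(2q-p)s^2+\tfrac{130}3s^3
     -\tfrac5{\sqrt3}qs^4-14s^5,&&0\le s\le1,\\
 V(R,\tfrac\pi4)&=\pi p-32s+(2q-p)s^2+\tfrac{52}3s^3-\tfrac23qs^4-\tfrac73s^5,
     &&0\le s\le\sqrt2,\\
 V(2,\psi)&=p\big(4\arccos\tfrac h2-hs\big)+\tfrac q3hs^3-2s^3-\tfrac23s^5,
     &&s^2=4-h^2.
\end{align*}
The subscript $0$ will denote values at $(2,\pi/3)$, the side of the inscribed
equilateral triangle. Thus $X_0=\frac{4\pi}3-\sqrt3$, $Z_0=\sqrt3$ and
$G_0=12\sqrt3$. We also put
\[
 C=8X+2Z-G,\qquad Y=(X-X_0)-3(Z-Z_0),
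\]
so that $C_0=\frac{32\pi}3-18\sqrt3=2.3334\ldots$

\begin{lemma}\label{lem:quad}
The inequality $C-C_0\ge\frac19Y_+^2$ holds if $R=2$ and $\psi\ge\pi/3$. It also
holds if $\psi=\pi/4$.
\end{lemma}

\begin{proof}
In the first case let $z=1-h\in[0,1]$. By \eqref{eq:chord} and
$\mathrm dz=s\dd\psi$,
\[
 \frac{\mathrm dC}{\mathrm dz}=\tfrac23sz(6+19z-5z^2),\qquad
 \frac{\mathrm dY}{\mathrm dz}=2s(1+4z-2z^2).
\]
As $s\le2$, we have $0\le Y\le4z(1+2z-\frac23z^2)$. Hence $C-\frac19Y^2$ is
non-decreasing, because
\[
 6+19z-5z^2\ge\big(6+\tfrac52z\big)\big(1+2z-\tfrac23z^2\big)
 \ge\tfrac83(1+4z-2z^2)\big(1+2z-\tfrac23z^2\big).
\]
These two inequalities follow from $27-36z+10z^2\ge0$ and $20-49z+32z^2\ge0$ on
$[0,1]$.

In the second case let $e=s-\frac65$. Then
\begin{align*}
 C-C_0&=c_0-0.128e+6.56e^2-\tfrac{68}3e^3-\tfrac{46}3e^4-\tfrac73e^5,
   \qquad c_0=0.0204\ldots,\\
 Y&=4\sqrt3-\tfrac\pi3-7s^2+2s^4.
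\end{align*}
If $\frac65\le s\le\sqrt2$, then $Y<0$ and $0\le e<0.215$, so that
$C-C_0\ge0.02-0.128e+0.9e^2>0$. If $0\le s\le\frac65$, then $C-C_0\ge6.56e^2$.
In this range $|14s-8s^3|\le7.2$, so $\frac19Y_+^2\le5.76e^2$.
\end{proof}

We will use seven further pairs of multipliers, all admissible.
Table~\ref{tab:values} gives lower bounds for
\[
 v_6=\min_RV(R,\tfrac\pi6),\qquad v_4=\min_RV(R,\tfrac\pi4),\qquad
 v_*=V(2,\psi_*).
\]

\begin{table}[ht]
\centering
\begin{tabular}{ccrrr}
\toprule
 &$(p,q)$&$v_6\quad[s]$&$v_4\quad[s]$&$v_*\quad[h]$\\
\midrule
(a)&$(6.1,\,6.1)$  &               &               &$0.075\ [0.236]$\\
(b)&$(5.68,\,3.68)$&               &$0.017\ [0.944]$&$-3.966\ [0.380]$\\
(c)&$(7.29,\,1.29)$&               &$0.035\ [1.139]$&$-0.885\ [0.820]$\\
(d)&$(6,\,2.5)$    &$0.021\ [0.645]$&               &$-3.832\ [0.519]$\\
(e)&$(6.55,\,1.75)$&$0.023\ [0.688]$&               &$-2.678\ [0.658]$\\
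(f)&$(6.7,\,3.2)$  &$1.608\ [0.659]$&$1.604\ [1.027]$&$-0.040\ [0.581]$\\
(g)&$(7.2,\,2.2)$  &$1.212\ [0.717]$&$1.196\ [1.105]$&$0.309\ [0.752]$\\
\bottomrule
\end{tabular}
\medskip
\caption{Lower bounds for $v_6$, $v_4$ and $v_*$, with the position of the
interior local minimum in brackets. Empty entries are not needed.}
\label{tab:values}
\end{table}

Each entry is checked as follows. For $\psi=\pi/6$ or $\pi/4$, regard $V$ as a
function of $\xi=s^2$. It is a quadratic polynomial minus
$32\xi^{1/2}-c_3\xi^{3/2}+c_5\xi^{5/2}$, where $c_3,c_5>0$. Its derivative is
therefore strictly concave, and tends to $-\infty$ as $\xi\to0$. So the minimum
is attained at the first critical point or at $R=2$. For $v_*$, the relevant
point is the zero of $\chi$ in $(0,1]$.

In every entry the derivative changes sign from negative to positive within
$10^{-3}$ of the bracketed number, and the second derivative lies between $0$
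and $60$ there. Evaluating at the bracketed number thus gives the local minimum
with an error below $10^{-4}$. The value at $R=2$ is the smaller one only for
$v_6$ in rows (f) and (g), where the interior minima are $1.638\ldots$ and
$1.283\ldots$

\subsection{The inequality}

\begin{theorem}\label{thm:geo}
Every $S\in\mathcal K$ satisfies $\mathcal G(S)\le\Pi(|S|)$. Equality holds only
if $S$ is an equilateral triangle inscribed in $B_2$.
\end{theorem}

\begin{proof}
Put $A=|S|$ and $\delta=3\sqrt3-A$. The centred disc minimizes $\int|x|^2$ at
given area, so $A\ge A^2/(2\pi)$. Hence $A\le2\pi$ and $\delta>-1.1$. We will use
the identities
\begin{equation}\label{eq:ident}
\begin{gathered}
 \Pi(A)=36\sqrt3+6\delta-\frac{\delta^2}{\sqrt3},\\
 4\pi p-(p-q)A-3V_0=36\sqrt3+(p-q)\delta .
\end{gathered}
\end{equation}
Let $n$ be the number of sides with $\psi_j>\pi/4$, and $m$ the number with
$\pi/6<\psi_j\le\pi/4$. By Lemma~\ref{lem:red}, $n\le3$.

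\medskip
\emph{Case 1: $\delta\le0$.} Take the admissible multipliers $p=8$ and
$q=2-C_0/\sqrt3=0.65\ldots$ Then $\psi_*=\pi/3$ and $V_0=0$. By
Lemma~\ref{lem:min}, $V\ge0$ everywhere, and $V$ vanishes only for $\psi=0$ and
at $(2,\pi/3)$. From \eqref{eq:red} and \eqref{eq:ident},
\[
 \mathcal G(S)\le\Pi(A)+\frac{\delta(C_0+\delta)}{\sqrt3}\le\Pi(A).
\]

Suppose that equality holds. Then $\delta=0$ and all sides equal $(2,\pi/3)$.
Each component of $\{\varrho<2\}$ therefore contains exactly one marked point,
and on this component $\varrho$ decreases to $1$ and then increases. For $r<2$
we have $k-rg\ge w(8-8r+\frac54r^3)>0$. So \eqref{eq:area} and the strict
monotonicity of $L$ force $\varrho'\ne0$ and $\varrho\cos\vartheta=1$ almost
everywhere in $\{\varrho<2\}$. Each component thus describes a chord of $B_2$ at
distance $1$ from the origin. Such a chord cuts off a cap of area $X_0$, and
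$A=4\pi-3X_0$. There are three chords, and $S$ is an equilateral triangle.

\medskip
\emph{Case 2: $\delta>0$ and $n=3$.} Put $\mu=8\delta/27\in(0,1.54)$ and take the
admissible multipliers $(p,q)=(8-\mu,2+3\mu)$. By Lemma~\ref{lem:quad},
\[
 V-V_0=C-C_0-\mu Y\ge-\tfrac94\mu^2
\]
at $(2,\psi_*)$ and for $\psi=\pi/4$. By Lemma~\ref{lem:min}, the same bound
holds for all $\psi\ge\pi/4$. Furthermore,
\[
 V_0-\tfrac94\mu^2=C_0+\big(4\sqrt3-\tfrac{4\pi}3\big)\mu-\tfrac94\mu^2>0,
\]
so Lemma~\ref{lem:min} also gives $V\ge0$ for $\psi\le\pi/4$. Now \eqref{eq:red}
and \eqref{eq:ident} yield
\[
 \mathcal G(S)\le36\sqrt3+(6-4\mu)\delta+\tfrac{27}4\mu^2
 =36\sqrt3+6\delta-\tfrac{16}{27}\delta^2<\Pi(A).
\]

\medskip
\emph{Case 3: $\delta>0$ and $n\le2$.} Here $A<5.2$. By Lemma~\ref{lem:min},
\begin{align*}
 V&\ge\min\{0,v_*\}\ \text{ everywhere},&
 V&\ge\min\{v_4,v_*\}\ \text{ for }\psi\ge\tfrac\pi4,\\
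 V&\ge\min\{0,v_4\}\ \text{ for }\psi\le\tfrac\pi4,&
 V&\ge\min\{v_6,v_4\}\ \text{ for }\tfrac\pi6\le\psi\le\tfrac\pi4,\\
 V&\ge\min\{0,v_6\}\ \text{ for }\psi\le\tfrac\pi6.
\end{align*}
In particular, Lemma~\ref{lem:red} applies to every row of
Table~\ref{tab:values}. Summing these bounds over the sides gives the third
column of Table~\ref{tab:cases}. Then \eqref{eq:red} gives the affine upper
bound for $\mathcal G(S)$ in the fourth column.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Sides&Row&$\sum_jV(R_j,\psi_j)\ge$&$\mathcal G(S)\le$&Range of $A$\\
\midrule
$n\le2$        &(a)&$0$        &$76.655$     &$[0,\,1.2]$\\
$n\le2$        &(b)&$2v_*$     &$79.309-2A$  &$[1.2,\,2.5]$\\
$n\le2$        &(c)&$2v_*$     &$93.379-6A$  &$[4.7,\,5.2]$\\
\midrule
$n\le1$        &(b)&$v_*$      &$75.343-2A$  &$[2.5,\,4]$\\
$n\le1$        &(c)&$v_*$      &$92.494-6A$  &$[4,\,4.7]$\\
\midrule
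$n=2,\ m=0$    &(d)&$2v_*$     &$83.063-3.5A$&$[2.5,\,3.55]$\\
$n=2,\ m=0$    &(e)&$2v_*$     &$87.666-4.8A$&$[3.55,\,4.7]$\\
\midrule
$n=2,\ m\ge1$  &(f)&$2v_*+\min\{v_6,v_4\}$&$82.671-3.5A$&$[2.5,\,4]$\\
$n=2,\ m\ge1$  &(g)&$2v_*+\min\{v_6,v_4\}$&$88.664-5A$  &$[4,\,4.7]$\\
\bottomrule
\end{tabular}
\medskip
\caption{The upper bounds used in Case 3.}
\label{tab:cases}
\end{table}

At $A=0,\ 1.2,\ 2.5,\ 3.55,\ 4,\ 4.7,\ 5.2$, the function $\Pi$ exceeds,
respectively,
\[
 77.942,\quad77.110,\quad74.333,\quad70.666,\quad68.704,\quad65.188,\quad62.330.
\]
So each affine bound is strictly below $\Pi$ at both ends of its range. Since
$\Pi$ is concave, it is strictly below $\Pi$ on the whole range. The table
covers all values of $n\le2$, $m$ and $A\le5.2$, and therefore
$\mathcal G(S)<\Pi(A)$.
\end{proof}

\section{Optimization of the bending and torsional rigidities}\label{sec:opt}

\subsection{Homogeneous rods}

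For the upper bound we need the known fact that triangles maximize the
determinant of the inertia matrix among planar convex sets of given area
\cite{CCG}. In our notation,
\begin{equation}\label{eq:det}
 D_{\max}D_{\min}\le\frac{|S|^4}{108}.
\end{equation}

\begin{theorem}\label{thm:main}
Every convex cross-section $S$ satisfies
\[
 \frac{|S|^4}{90}\le\Dm(S)D_T(S)<\frac{|S|^4}{54}.
\]
Equality holds on the left if and only if $S$ is an equilateral triangle. The
constant on the right cannot be lowered.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:exist}, $F$ has a minimizer. By Lemma~\ref{lem:opt} and
Theorem~\ref{thm:geo}, every minimizer is an equilateral triangle. In view of
\eqref{eq:triangle}, this proves the lower bound and its equality case.

For the upper bound, use the principal axes and take for $f$ in \eqref{eq:def}
the best multiple of $x_2x_3$. This gives Nicolai's inequality
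$\Dm D_T\le2D_{\max}D_{\min}$ \cite{Nic}, and \eqref{eq:det} yields $F\le1/27$.
Equality in Nicolai's inequality makes the stress function quadratic. Then $S$
is an ellipse and $F=1/(4\pi^2)<1/27$. So the bound is strict, and it is optimal
by Lemma~\ref{lem:exist}.
\end{proof}

The convex cross-sections form a connected family, so $|S|^4/(ID_T)$ takes
exactly the values in $(27,45]$. The second part of the next corollary is a
torsional analogue, in the plane, of the reverse isoperimetric inequality
\cite{Ball}.

\begin{corollary}\label{cor:hom}
Let $S$ be a convex cross-section.
\begin{enumerate}
\item We have $\frac65\Dm(S)+D_T(S)\ge\frac2{5\sqrt3}|S|^2$.
\item If $RM=0$, then $D_T(S)\ge\frac1{5\sqrt3}|S|^2$. In particular, every
convex cross-section has an affine image that satisfies this bound.
\end{enumerate}
Under the stated hypotheses, equality holds exactly for equilateral triangles.
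\end{corollary}

\begin{proof}
The first part follows from Theorem~\ref{thm:main}, the inequality of arithmetic
and geometric means, and \eqref{eq:triangle}. If $RM=0$, then \eqref{eq:det}
reads $\Dm\le|S|^2/(6\sqrt3)$, and Theorem~\ref{thm:main} gives the second part.
The condition $RM=0$ can always be achieved by a linear map.
\end{proof}

\subsection{Multi-material rods}

We finally consider a convex stiff core in a soft matrix. The functional in the
second part below is \eqref{eq:J} with
$(\sigma_1,\sigma_2,\sigma_3)=(\frac65,0,1)$.

\begin{corollary}\label{cor:two}
Let $S$ be a convex cross-section and $c,m_1\in(0,1)$. For an open convex set
$E\subset S$ with $|E|=m_1|S|$, let $u_E$ equal $1$ in $E$ and $c$ in
$S\setminus E$.
\begin{enumerate}
\item We have
\[
 \Dm(u_E)\,D_T(u_E)\ge\frac{\big(c+(1-c)m_1^2\big)^2}{90}\,|S|^4.
\]
\item Assume that $S$ contains an equilateral triangle of area $m_1|S|$. For
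$\gamma>0$, let $E_{c,\gamma}$ minimize
\[
 \tfrac65\Dm(u_E)+D_T(u_E)+\gamma\HH(\partial E)
\]
among these sets $E$. Along every sequence $(c,\gamma)\to(0,0)$, a subsequence
of $E_{c,\gamma}$ converges to an equilateral triangle.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:def}, both rigidities are minima of expressions linear in $u$.
Hence
\begin{equation}\label{eq:super}
 D(u_E)\ge c\,D(S)+(1-c)D(E)\qquad\text{for }D\in\{\Dm,D_T\}.
\end{equation}
The first part follows from the Cauchy--Schwarz inequality and
Theorem~\ref{thm:main}, applied to $S$ and to $E$.

For the second part, use the triangle as a competitor. Its minimizer $f$ in
\eqref{eq:def} is a cubic polynomial, which we may use as a test function on all
of $S$. The minimal value is therefore at most
$\frac2{5\sqrt3}m_1^2|S|^2+O(c+\gamma)$. By Blaschke's selection theorem, a
subsequence of $E_{c,\gamma}$ converges to a convex cross-section $E$ of area
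$m_1|S|$. By \eqref{eq:super} and continuity,
$\frac65\Dm(E)+D_T(E)\le\frac2{5\sqrt3}|E|^2$. Corollary~\ref{cor:hom} shows
that $E$ is an equilateral triangle.
\end{proof}

\section*{Conclusions}

At given area, the product of the mean bending rigidity and the torsional
rigidity of a convex cross-section varies by less than a factor $5/3$. The
equilateral triangle is the unique shape for which it is smallest. A homogeneous
rod that is more flexible in this sense must have a non-convex cross-section.
This gives a quantitative reason for the grooves found in \cite{DMW}, and
Corollary~\ref{cor:two} gives a corresponding bound for a stiff core in a soft
matrix.

For the weighted sum $\sigma_1\Dm+\sigma_3D_T$, our result identifies the
optimal convex shape at the ratio $\sigma_1/\sigma_3=6/5$. For other positive
weights it gives the lower bound $2\sqrt{\sigma_1\sigma_3/90}\,|S|^2$, but we do
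not determine the optimal shapes.

\end{document}
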